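\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bD}{\boldsymbol{\Delta}}

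\begin{document}
\title{Minimax Online Decoder Learning over Time-Correlated Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver that does not know the law of a fading channel can learn its decoder from pilots. For time-correlated fading, Wu et al.\ bounded the cumulative error probability of a learned decoder by the hinge loss of the best linear decoder plus a term of order $\sqrt{V_T+\sigma^2T}$. Here $T$ is the number of rounds, $V_T$ is the squared variation of the channel, and $\sigma^2$ is the noise power. In this paper, we replace the hinge loss by the true error probability and remove the term $\sigma^2T$. If the noiseless received codewords stay at distance at least $\delta$, our regret is of order
\[
\min\{\sqrt T,\ 1+\kappa+\kappa^{4/3}\nu^{1/6}+\sqrt{\nu}\},\qquad \kappa=\sigma/\delta,\quad \nu=V_T/\delta^2,
\]
up to logarithmic factors and polynomial factors in the code length and codebook size. The algorithm knows neither $\delta$ nor $V_T$, and deep fades cost only the square root of their number. For independent pilot noise, we prove a matching lower bound for all $T$, $\kappa$ and $\nu$. Our main tool is a rule, based on Stein's identity, that arbitrates between two decoders wherever they disagree. Such a step is necessary: every learner that outputs linear decoders can be forced to have regret of order $\sqrt T$ on a time-invariant channel.
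\end{abstract}

\begin{IEEEkeywords}
Time-correlated channels, decoder learning, minimax regret, Stein's identity, error probability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{earning} a decoder from data is a natural choice when no reliable channel model is available. When channel uses are independent and identically distributed (I.I.D.), statistical learning theory bounds the error probability of the learned decoder~\cite{Weinberger,Tsvieli}. In a mobile link, however, the gain drifts from one packet to the next, and the decoder has to be updated during transmission.

Wu, Li, Xu, Sun and Liu~\cite{Wu} treated this task as an online optimization problem. In round $t$, their receiver multiplies the channel output by a matrix $\bG_t$ and decodes to the nearest of $M$ codewords. It then updates the matrix from the received pilots $\by_t^1,\dots,\by_t^M$ by optimistic online mirror descent. Their main theorem~\cite[Theorem 1]{Wu}, multiplied by $T$, bounds the error probabilities by
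\begin{equation}\label{eq:wu}
\sum_{t=1}^T\E\,\PP_t(\bG_t)\le\sum_{t=1}^T\E\,\tilde\ell_t(\bG^*)+\OO\Big(\sqrt{M\textstyle\sum_{t,j}\E\|\by_t^j-\by_{t-1}^j\|^2}\Big),
\end{equation}
where $\tilde\ell_t$ is a hinge-type surrogate loss and $\bG^*$ minimizes its sum.

This bound leaves three questions open. First, its benchmark is a surrogate loss, which can be far larger than an error probability (see Remark~\ref{rem:compare}). Second, the pilots are noisy, so the last term is of order at least $\sigma\sqrt T$ however strongly the gains are correlated. Third, no lower bound is given, and~\cite{Wu} lists this as future work. Our contributions address the three questions as follows.
\begin{itemize}
\item We give an algorithm that competes with the \emph{error probability} of the best linear decoder and whose regret has no $\sigma\sqrt T$ term outside deep fades (Theorem~\ref{thm:upper}). If the channel avoids deep fades and moves in small steps, the regret is $\OO(\ln^3T)$, even when the total variation grows linearly in $T$ (Corollary~\ref{cor}).
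\item We prove that the dependence on the horizon, the variation, the noise level and the codeword separation is jointly optimal up to logarithmic factors (Theorem~\ref{thm:lower}). At low signal-to-noise ratio (SNR), there is a regime in which the optimal regret grows as $V_T^{1/6}$.
\item We show that no method that outputs matrices $\bG_t$, deterministically or at random, can remove the $\sqrt T$ term (Theorem~\ref{thm:proper}).
\end{itemize}

Section II reviews earlier results and the ideas we borrow. Section III states the model. Section IV presents the algorithm and its guarantee, Section V gives the lower bounds, and Section VI concludes. The theorems and the corollary are proved in the appendix.

\section{Related Works}
We first discuss guarantees for convex surrogates, then guarantees for the error probability itself, and finally the sources of our technique.

The proof of~\eqref{eq:wu} uses the gradient-variation analysis of~\cite{Chiang,RS}; see~\cite{YuZhao} for a recent treatment. With noisy gradients, this analysis produces a variance term of order $\sigma\sqrt T$, which is unavoidable for general convex losses~\cite{Sachs}. For classification, van der Hoeven~\cite{Gaptron} showed that the expected number of mistakes need exceed the best surrogate loss by only a constant. Sakaue, Bao and Cao~\cite{Sakaue} extended this to moving comparators. These results keep a surrogate benchmark, which may exceed the best cumulative error probability by a multiple of $T$.

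For the error probability itself, smoothed online learning gives regret of order $\sqrt T$, up to logarithms, when the inputs have bounded densities~\cite{HRS,BDGR}; see~\cite{Voitovych} for recent oracle-efficient methods. Faster rates are known when some classifier makes no errors~\cite{BS}, or when one fixed expert satisfies a Bernstein condition in every round~\cite{Koolen}. Neither condition need hold here, because the noise causes errors and the best decoder changes with the gain. To our knowledge, $\sqrt T$ was the best available rate against our benchmark for time-varying gains. The second task of~\cite{Wu}, codebook selection, is a bandit problem for which sharper path-length bounds now exist~\cite{Zhang}. We do not study it.

The closest idea to ours is online linear optimization with hints, due to Dekel et al.~\cite{Dekel} and extended to imperfect hints by Bhaskara et al.~\cite{Bhaskara}. There, the strong convexity of the domain lets a hint improve the action of a base learner, and the improvement cancels that learner's regret. Related cancellations appear in~\cite{Gaptron,Neu}. We follow this plan, but our loss is not convex and our domain offers no such curvature. The new ingredients are the rule that supplies the improvement and the variance bound that matches it (Lemmas~\ref{lem:var} and~\ref{lem:gain}). Our loss estimator is a form of simulation--extrapolation~\cite{Cook}, with Chebyshev nodes as in zero-noise extrapolation~\cite{Krebsbach}. We also use Stein's identity~\cite{Stein}, Nazarov's inequality~\cite{CCK}, and the expert algorithms of~\cite{AdaHedge,CLW}.

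\section{Problem Formulation}
\subsection{Notation Conventions}
We write $[n]=\{1,\dots,n\}$ and $[r]_+=\max\{r,0\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\be_1,\dots,\be_d$ is the standard basis. The letters $Z,Z'$ denote standard Gaussian vectors in $\R^d$, independent of everything else. The standard Gaussian density is $\phi$, and the scalar distribution function is $\Phi$. We abbreviate total variation distance by TV and relative entropy by KL. The symbol $\OO(\cdot)$ hides universal constants, and $\tilde\OO(\cdot)$ also hides powers of $\ln(MTS)$, with $S$ defined in~\eqref{eq:par}.

\subsection{Time-Correlated Fading Channels}
Let $M,T\ge2$. As in~\cite[Section IV]{Wu}, the codebook $\{\bx^j\}_{j\in[M]}\subset\R^d$ is fixed and has constant modulus $\|\bx^j\|=\gamma_X$. The gain in round $t$ is $\bH_t\in\R^{d\times d}$. Each codeword is sent once per round as a pilot and is received as
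\[
\by_t^j=\bmu_t^j+W_t^j,\qquad \bmu_t^j:=\bH_t\bx^j .
\]

\begin{assumption}\label{as}
The gains form an arbitrary random process with $\E\|\bH_t\|_F\le\gamma_H$. The noise blocks $(W_t^j)_{j\in[M]}$ are independent across rounds and independent of the gains. Each $W_t^j$ has law $\mathcal N(0,\sigma^2\mathbf I)$, with $\sigma>0$.
\end{assumption}

Any dependence within a round is allowed. This covers independent pilot noise as well as the common noise $W_t^j=W_t$ written in~\cite{Wu}.

A randomized decoder $q$ outputs $j$ on input $\by$ with probability $q(j|\by)$. Its error probability on a uniform data symbol in round $t$ is
\[
\PP_t(q):=\frac1M\sum_{j\in[M]}\E_Z\big[1-q(j|\bmu_t^j+\sigma Z)\big].
\]
The \emph{linear decoder} $\bG$ outputs $\arg\min_j\|\bx^j-\bG\by\|=\arg\max_j\langle\bx^j,\bG\by\rangle$, with ties going to the smallest index.

\subsection{Online Optimization Procedure}
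The receiver knows the codebook, $T$, $\sigma$ and $\gamma_H$. In round $t$, it chooses a randomized decoder $q_t$ using only the pilots of earlier rounds, incurs $\PP_t(q_t)$, and observes the new pilots. We measure it by
\[
\Reg_T:=\sum_{t=1}^T\E\,\PP_t(q_t)-L_T^*,\qquad L_T^*:=\E\inf_{\bG\in\R^{d\times d}}\sum_{t=1}^T\PP_t(\bG).
\]
The comparator may thus depend on the whole gain sequence. Positive scaling of $\bG$ does not change its decisions, so the comparator class is the same as the Frobenius ball used in~\cite{Wu}. We call a learner \emph{proper} if every $q_t$ is a mixture of linear decoders. Like~\cite{Wu}, we study statistical limits and do not optimize running time.

\section{Learning Channel Decoders via Pairwise Arbitration}
\subsection{Preliminaries}
We describe a channel by its squared variation, its received minimum distance, and its expected number of deep fades at level $\delta>0$:
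\[
V_T:=\E\sum_{t=2}^T\max_{j}\|\bmu_t^j-\bmu_{t-1}^j\|^2,\qquad
\delta_t:=\min_{j\ne k}\|\bmu_t^j-\bmu_t^k\|,\qquad
F_T(\delta):=\sum_{t=1}^TP\{\delta_t<\delta\}.
\]
For a given $\delta$, put $\kappa:=\sigma/\delta$ and $\nu:=V_T/\delta^2$. The algorithm uses none of these quantities. We also set
\begin{equation}\label{eq:par}
\begin{gathered}
S:=\gamma_X\gamma_H/\sigma+\sqrt d,\qquad \Lambda:=d^2\ln(MTS),\qquad K:=\lceil\ln T\rceil,\\
b:=\sqrt d+2\sqrt{\ln(MT)},\qquad \beta:=5KM\big(\sqrt{2\ln M}+2\big).
\end{gathered}
\end{equation}
In the description of the algorithm and in the appendix, we divide all channel outputs by $\sigma$, so that $\sigma=1$.

\subsection{Exponential Weights with Stein Arbitration}
The regret of exponential weights is governed by how often two decoders drawn from its distribution disagree. Our algorithm turns the same disagreement into a reduction of the error probability. It has four components.

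\subsubsection{Smoothed loss estimates}
Let $U_sh(\by):=\E h(\by+\sqrt sZ)$. For $i=0,\dots,K$, define
\[
s_i:=\frac{1}{3b^2}\Big(1+\frac1{2K^2}-\cos\frac{i\pi}K\Big),\qquad c_i:=\prod_{l\ne i}\frac{s_l}{s_l-s_i}.
\]
We estimate $\PP_t(q)$ by
\begin{equation}\label{eq:est}
\hat\ell_t(q):=\frac1M\sum_{j\in[M]}\sum_{i=0}^Kc_i\,U_{s_i}\big[1-q(j|\cdot)\big](\by_t^j).
\end{equation}
Smoothing lowers the variance contributed by thin regions, and the weights $c_i$ remove almost all of the resulting bias.

\subsubsection{Base learner}
Lemma~\ref{lem:net} constructs a finite set $\mathcal F$ of linear decoders that approximates all of them. We run three copies of AdaHedge~\cite{AdaHedge} on $\mathcal F$, one for each residue of $t$ modulo $3$. Let $p_t$ denote both the distribution of the active copy and the corresponding mixture of decoders.

\subsubsection{Arbitration}
Let $\mathcal W:=\{1,2,4,\dots\}\cap[T]$. For a window length $n\in\mathcal W$ and $t>3n$, form the averages
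\[
\mm^j:=\frac1n\sum_{i=0}^{n-1}\by^j_{t-1-3i},\qquad \tilde\mm^j:=\frac1n\sum_{i=0}^{n-1}\by^j_{t-2-3i}.
\]
Given the gains, $p_t$, $(\mm^j)_j$ and $(\tilde\mm^j)_j$ are independent, because they use different residue classes. With $\rho:=8b/\sqrt n$, we estimate the direction and the midpoint of each pair $j\ne k$ by
\[
\bu_{jk}:=\frac{\rho\,(\mm^j-\mm^k)}{\max\{\rho,\|\mm^j-\mm^k\|\}^2},\qquad \bth_{jk}:=\frac{\tilde\mm^j+\tilde\mm^k}2 .
\]
For $f,f'\in\mathcal F$, let $\partial$ be the union of the boundaries of all their decision regions. Put
\[
\chi(\by):=\min\{1,b\operatorname{dist}(\by,\partial)\},\qquad A_{jk}:=\big\{\by:\{f(\by),f'(\by)\}=\{j,k\}\big\},
\]
with $\chi=1$ if $\partial$ is empty, and
\begin{equation}\label{eq:psi}
\psi_{jk}(\by):=\frac1{16b}\big\langle\bu_{jk},\ \chi(\by)(\by-\bth_{jk})-\nabla\chi(\by)\big\rangle .
\end{equation}
We set $\nabla\chi=0$ where the gradient does not exist. Let $\bar\psi_{jk}$ be $\psi_{jk}$ clipped to $[-1,1]$, and note that $\bar\psi_{kj}=-\bar\psi_{jk}$.

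The decoder $g^n_{t,f,f'}$ follows $f$ and $f'$ where they agree. On $A_{jk}$, it outputs $j$ with probability $(1+\bar\psi_{jk}(\by))/2$ and $k$ otherwise. Its average over independent $f,f'\sim p_t$ is denoted by $g_t^n$. For $n=0$ or $t\le3n$, we put $g_t^n:=p_t$.

The form of~\eqref{eq:psi} comes from Stein's identity. When $j$ is sent, the mean of $\psi_{jk}\ind_{A_{jk}}$ is proportional to $\langle\bu_{jk},\bmu_t^j-\bth_{jk}\rangle$ times the mean of $\chi\ind_{A_{jk}}$, whatever the shape of $A_{jk}$. The rule therefore beats a fair coin even when the estimates are correct only on average.

\subsubsection{Choice of the window}
We combine the decoders $g_t^n$ by the expert algorithm MsMwC~\cite{CLW}. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[h]
\KwIn{The codebook, $T$, $\sigma$ and $\gamma_H$.}
\textbf{Initialize:} three copies of AdaHedge on $\mathcal F$, and MsMwC on $\{0\}\cup\mathcal W$\;
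\For{round $t\in[T]$}{
Obtain $p_t$ from copy $t\bmod 3$, and form $g_t^n$ for $n\in\{0\}\cup\mathcal W$\;
Obtain weights $\pi_t$ from MsMwC, and decode with $q_t=\sum_n\pi_t(n)g_t^n$\;
Receive the pilots, and give copy $t\bmod 3$ the losses $(\hat\ell_t(f)+2)/4$, $f\in\mathcal F$\;
Give MsMwC the losses $\xi_t^n/2$, where $\xi_t^n:=\hat\ell_t(g_t^n)-\hat\ell_t(p_t)$\;
}
\caption{Exponential Weights with Stein Arbitration}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, Algorithm~\ref{alg} satisfies, simultaneously for all $\delta>0$,
\begin{equation}\label{eq:main}
\begin{aligned}
\Reg_T&\le\OO\Big(\sqrt{\Lambda\beta\,\big(\nu+F_T(\delta)\big)}+\Lambda\beta b^2\big(1+\kappa+\kappa^{4/3}\nu^{1/6}\big)\Big)\\
&\le\tilde\OO\Big(d\sqrt{M\big(\nu+F_T(\delta)\big)}+d^3M\big(1+\kappa+\kappa^{4/3}\nu^{1/6}\big)\Big).
\end{aligned}
\end{equation}
It also satisfies
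\begin{equation}\label{eq:small}
\Reg_T\le\OO\big(\sqrt{\Lambda L_T^*}+\Lambda\big)\le\tilde\OO\big(d\sqrt T+d^2\big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
Inequality~\eqref{eq:main} is the main result. Inequality~\eqref{eq:small} shows that the same algorithm retains the $\sqrt T$ rate familiar from smoothed online learning on every channel. To compare with~\eqref{eq:wu}, recall that
\[
\tilde\ell_t(\bG)=\frac1M\sum_j\sum_{k\ne j}\big[r-2\langle\bx^j-\bx^k,\bG\by_t^j\rangle\big]_+,\qquad r\ge1 .
\]
Hence $\E\PP_t(\bG)\le\E\tilde\ell_t(\bG)/r$ for every fixed $\bG$. For $r\ge2$, \eqref{eq:small} therefore gives
\[
\sum_t\E\PP_t(q_t)\le2L_T^*+\OO(\Lambda)\le\inf_\bG\sum_t\E\tilde\ell_t(\bG)+\OO(\Lambda),
\]
with no variation term at all.

The change of benchmark is substantial. Theorem 1 of~\cite{Wu} takes $r\ge2d^*DL\ge1$, where $d^*$ is the diameter of the codebook, $\|\bG^*\|_F\le D$, and $\E\|\by_t^j\|\le L$. Let $\bar\bx$ be the mean codeword. Dropping the positive parts and using $\sum_j\|\bx^j-\bar\bx\|\le d^*\sqrt{M(M-1)/2}$, we get
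\[
\E\tilde\ell_t(\bG^*)\ge(M-1)r-2DL\sum_j\|\bx^j-\bar\bx\|\ge r\Big(M-1-\sqrt{M(M-1)/2}\Big).
\]
For $M\ge6$ this exceeds $1$, so~\eqref{eq:wu} then holds for every sequence of decoders.
\end{remark}

We next express the guarantee through the channel statistics of~\cite[Corollary 1]{Wu}. Let $\mathbf U_t:=\E[\bH_t|\bH_1,\dots,\bH_{t-1}]$ and $\mathbf U_0:=\mathbf 0$. Put $(\sigma^{\bH}_{1:T})^2:=\E\sum_t\|\bH_t-\mathbf U_t\|_F^2$ and $(\Sigma^{\bH}_{1:T})^2:=\E\sum_t\|\mathbf U_t-\mathbf U_{t-1}\|_F^2$.

\begin{corollary}\label{cor}
Under Assumption~\ref{as}, for every $\delta>0$, Algorithm~\ref{alg} satisfies
\[
\Reg_T\le\tilde\OO\Big(d\sqrt M\Big(\frac{\gamma_X}\delta\big(\sigma^{\bH}_{1:T}+\Sigma^{\bH}_{1:T}\big)+\sqrt{F_T(\delta)}\Big)+d^3M(1+\kappa^2)\Big).
\]
If almost surely $\delta_t\ge\delta$ for all $t$ and $\max_j\|\bmu_t^j-\bmu_{t-1}^j\|\le\delta/54$ for all $t\ge2$, then $\Reg_T\le\OO(\Lambda\beta b^2(1+\kappa^2))$. This is of order $\ln^3T$ when the other parameters are fixed.
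\end{corollary}

\begin{remark}
The corresponding bound in~\cite{Wu} contains a term proportional to $\sigma\sqrt T$. Here, in the absence of deep fades, the cost of noise grows only polylogarithmically with $T$. In exchange, our algorithm needs $\sigma$, its bound has explicit factors of $d$, and it maintains $(MTS)^{\OO(d^2)}$ weights.
\end{remark}

\section{Lower Bounds for Decoder Learning}
\subsection{Arbitrary Learners}
Every term of~\eqref{eq:main} is already needed for antipodal signaling.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let the codebook be $\{\be_1,-\be_1\}$, and let the pilot noises be independent. Fix $T\ge2$, $\sigma,\delta>0$ and $\nu\ge0$, and put $\kappa=\sigma/\delta$. There is a random gain sequence that always satisfies
\[
\delta_t\ge\delta,\qquad\|\bH_t\|_F\le2(\delta+\sigma),\qquad\sum_{t=2}^T\|\bH_t-\bH_{t-1}\|_F^2\le\nu\delta^2,
\]
and on which every learner has
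\[
\Reg_T\ge c\min\big\{\sqrt T,\ 1+\kappa+\kappa^{4/3}\nu^{1/6}+\sqrt\nu\big\},
\]
where $c>0$ is universal. If $\nu\ge1$ and $\delta_t<\delta$ is permitted in up to $F\in\mathbb N$ rounds, then $\sqrt\nu$ can be replaced by $\sqrt{\nu+F}$.
\end{theorem}

\begin{remark}
For this codebook and fixed $d$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax regret up to logarithmic factors. Below the ceiling $\sqrt T$, the rate at high SNR ($\kappa\le1$) is $1+\sqrt\nu$. At low SNR, it is $\kappa$ for $\nu\le\kappa^{-2}$, then $\kappa^{4/3}\nu^{1/6}$ for $\kappa^{-2}\le\nu\le\kappa^4$, and $\sqrt\nu$ for $\nu\ge\kappa^4$. In the middle regime, the hard channel changes before it can be estimated accurately. This is why the arbitration rule has to work with estimates that are mostly noise.
\end{remark}

\subsection{Proper Learners}
Algorithm~\ref{alg} leaves the class of linear decoders. The next result shows that it has to.

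\begin{theorem}\label{thm:proper}
Let $d=2$ and $\sigma=1$, let the codebook be $\{\be_1,\be_2\}$, and let the pilot noises be independent or common. For every $T\ge2$, there is a random time-invariant gain with $\delta_t=1$ and $\|\bH_t\|_F\le3$ on which every proper learner has $\Reg_T\ge\sqrt T/1000$.
\end{theorem}

\begin{remark}
On the same channel, Algorithm~\ref{alg} has regret $\OO(\ln^3T)$. Thus no choice of surrogate, hint or step size in the method of~\cite{Wu} can give~\eqref{eq:main}.
\end{remark}

\section{Conclusion}
We have bounded the regret of online decoder learning against the true error probability of the best linear decoder, and matched the bound from below in the horizon, the channel variation and the SNR. Outside deep fades, pilot noise need not cost $\sqrt T$, provided that the receiver may arbitrate between linear decoders. We have not determined the optimal dependence on $d$ and $M$ or the exact logarithmic factors. Finding a computationally efficient algorithm, and one that does not need $\sigma$, also remains open.

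\appendix

\subsection{Proof of Theorem~\ref{thm:upper}}
We use three published results.

\begin{lemma}[Variance bound for AdaHedge, Section 2.2 of~\cite{AdaHedge}]\label{lem:ada}
For $N$ experts and any losses $l_t\in[0,1]^N$, the distributions $p_t$ of AdaHedge have regret at most $2\sqrt{\ln N\sum_t\operatorname{Var}_{i\sim p_t}(l_{t,i})}+\frac43\ln N+2$.
\end{lemma}

\begin{lemma}[Section 2.1 of~\cite{CLW}, with zero predictions]\label{lem:ms}
For $N$ experts and any losses $l_1,\dots,l_T\in[-1,1]^N$, MsMwC has regret $\OO\big(\ln(NT)+\sqrt{\ln(NT)\sum_tl_{t,i}^2}\big)$ against every expert $i$ simultaneously.
\end{lemma}

\begin{lemma}[Nazarov's inequality, Theorem 2 of~\cite{CCK}]\label{lem:naz}
For unit vectors $\bv_1,\dots,\bv_N$, reals $r_1,\dots,r_N$ and $\epsilon>0$, we have
$P\{0<\max_i(\langle\bv_i,Z\rangle-r_i)\le\epsilon\}\le\epsilon(\sqrt{2\ln N}+2)$.
\end{lemma}

We also use Stein's identity $\E[h(Z)Z]=\E\nabla h(Z)$ for bounded Lipschitz $h$, and the Gaussian concentration bound
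\begin{equation}\label{eq:tail}
P\{\|Z\|>b\}\le(MT)^{-2}.
\end{equation}
The next two lemmas construct $\mathcal F$ and control the estimator~\eqref{eq:est}.

\begin{lemma}[Discretization]\label{lem:net}
There is a finite set $\mathcal F$ of linear decoders, depending only on the codebook, $T$ and $S$, with $\ln|\mathcal F|=\OO(\Lambda)$ and $\E\min_{f\in\mathcal F}\sum_t\PP_t(f)\le L_T^*+2$.
\end{lemma}
\begin{IEEEproof}
Let $Q=\lceil M^2T^2S^2\rceil$, and consider the linear forms
\[
\bG\mapsto\big\langle\bG^{\top}(\bx^j-\bx^k),\ \be_a-\tfrac iQ\be_{a'}\big\rangle,\qquad j<k,\quad a,a'\in[d],\quad i\in\{-Q,\dots,Q\}.
\]
Their number is $N\le M^2d^2(2Q+1)$. By the usual count of faces of a hyperplane arrangement, they have at most $\sum_{l\le d^2}2^l\binom Nl\le(2N+1)^{d^2}$ sign patterns in $\{-,0,+\}^N$. Let $\mathcal F$ contain one matrix for each pattern. Since $d\le S^2$, we have $\ln|\mathcal F|=\OO(\Lambda)$.

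Let $\bG,\bG'$ have the same pattern, and put $\bv=\bG^\top(\bx^j-\bx^k)$ and $\bv'=(\bG')^\top(\bx^j-\bx^k)$. The forms with $i\in\{0,\pm Q\}$ determine the signs of the coordinates and the order of their absolute values. So either both vectors vanish, or they have a common largest coordinate with the same sign. In the second case, rescale both so that this coordinate has absolute value $1$. The remaining forms then give $\|\bv-\bv'\|\le\sqrt d/Q$, while $\|\bv\|\ge1$.

If $\|\by\|\le TS$ and the signs of $\langle\bv,\by\rangle$ and $\langle\bv',\by\rangle$ differ, then $|\langle\bv,\by\rangle|\le1/(M^2T)$. For $\by=\bmu+Z$ with any $\bmu$, this last event has probability at most $1/(M^2T)$. The pairwise signs determine the decision, so
\[
|\PP_t(\bG)-\PP_t(\bG')|\le\frac1T+\frac1M\sum_jP_Z\{\|\bmu_t^j+Z\|>TS\}.
\]
The right side does not depend on $\bG$. By Markov's inequality, its expectation is at most $2/T$.
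\end{IEEEproof}

\begin{lemma}[Extrapolation]\label{lem:ext}
We have $\sum_i|c_i|\le2$ and $1/(6K^2b^2)\le s_i\le1/b^2$. For every measurable $h:\R^d\to[0,1]$ and every $\bmu$,
\begin{align}
\Big|\sum_ic_i\,\E\,U_{s_i}h(\bmu+Z)-\E h(\bmu+Z)\Big|&\le1/T,\label{eq:bias}\\
\E\,U_{s_i}h(\bmu+Z)&\le2\,\E h(\bmu+Z)+1/T.\label{eq:change}
\end{align}
\end{lemma}
\begin{IEEEproof}
The range of $s_i$ is immediate. The $c_i$ are Lagrange weights, so $\sum_ic_ip(s_i)=p(0)$ for every polynomial $p$ of degree at most $K$. Since $0<s_0<\dots<s_K$, the sign of $c_i$ is $(-1)^i$. Take $p(s)=\mathsf T_K(1+\frac1{2K^2}-3b^2s)$, where $\mathsf T_K$ is the Chebyshev polynomial. Then $p(s_i)=(-1)^i$, and so
\[
\sum_i|c_i|=\mathsf T_K\big(1+\tfrac1{2K^2}\big)\le\mathsf T_K\big(\cosh\tfrac1K\big)=\cosh1<2 .
\]

The function
\[
J(s):=\int h(\bmu+\bz)\,(2\pi(1+s))^{-d/2}e^{-\|\bz\|^2/(2(1+s))}\,d\bz
\]
is holomorphic for $|s|<1$ and equals $\E\,U_sh(\bmu+Z)$ for $s\ge0$. Integrating the modulus gives
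\[
|J(s)|\le(\cos\arg(1+s))^{-d/2}\le(1-|s|^2)^{-d/4}.
\]
On the circle $|s|=1/(2\sqrt d)$, this is at most $(4/3)^{1/4}<1.1$. Since $b^2\ge8\sqrt d$, each $s_i$ is at most a quarter of that radius. By Cauchy's estimates, the Taylor polynomial of $J$ of degree $K$ has error at most $1.1\cdot4^{-K}/3$ at each $s_i$. The weights reproduce this polynomial exactly, so the left side of~\eqref{eq:bias} is at most $4^{-K}\le1/T$.

Finally, let $s\le1/b^2$ and $\|\bz\|\le b$. At the point $\sqrt{1+s}\,\bz$, the density of $\mathcal N(0,(1+s)\mathbf I)$ is at most $e^{sb^2/2}<2$ times that of $\mathcal N(0,\mathbf I)$. Together with~\eqref{eq:tail}, this proves~\eqref{eq:change}.
\end{IEEEproof}

In particular, $|\hat\ell_t|\le2$ and $|\xi_t^n|\le2$. The losses in Algorithm~\ref{alg} thus lie in the ranges required by Lemmas~\ref{lem:ada} and~\ref{lem:ms}.

In the next two lemmas, the gains and $f,f'\in\mathcal F$ are fixed. Let $A_j:=\bigcup_{k\ne j}A_{jk}$, which is a disjoint union, and define
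\[
B_t(f,f'):=\frac1M\sum_j\E\big[(\chi\ind_{A_j})(\bmu_t^j+Z)\big]\in[0,1],\qquad
\Xi_t(f,f'):=\frac1M\sum_{j,i}|c_i|\,U_{s_i}\ind_{A_j}(\by_t^j).
\]
If two decoders $g,g'$ always output an element of $\{f(\by),f'(\by)\}$, then $|g(j|\cdot)-g'(j|\cdot)|\le\ind_{A_j}$. Hence
\begin{equation}\label{eq:env}
|\hat\ell_t(g)-\hat\ell_t(g')|\le\Xi_t(f,f').
\end{equation}
We now show that the same quantity $B_t$ bounds the variance from above and the benefit of arbitration from below.

\begin{lemma}[Variance]\label{lem:var}
We have $\E\,\Xi_t(f,f')^2\le8\beta\,(2B_t(f,f')+1/T)$.
\end{lemma}
\begin{IEEEproof}
Fix $\by$ and $s=s_i$. Let $Y=\by+\sqrt sZ$ and $Y'=\by+\sqrt sZ'$. We first claim that
\begin{equation}\label{eq:anti}
P\{\chi(Y')\le x\}\le\beta x\qquad\text{for all }x\ge0 .
\end{equation}
This is trivial for $x\ge1$. For $x<1$, apart from a null set, the event implies that $Y'$ lies in the interior of a decision region of $f$ or $f'$, within distance $x/b$ of the boundary of that region. There are at most $2M$ regions, and each is an intersection of at most $M$ half-spaces. Lemma~\ref{lem:naz} bounds the total probability by $2M(\sqrt{2\ln M}+2)x/(b\sqrt s)$. This is at most $\beta x$ because $b\sqrt s\ge1/(\sqrt6K)$.

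By the symmetry between $Y$ and $Y'$, and then by~\eqref{eq:anti},
\[
\big(U_s\ind_{A_j}(\by)\big)^2=P\{Y\in A_j,\,Y'\in A_j\}\le2P\{Y\in A_j,\ \chi(Y')\le\chi(Y)\}\le2\beta\,U_s(\chi\ind_{A_j})(\by).
\]
The Cauchy--Schwarz inequality gives $\Xi_t^2\le\frac2M\sum_{j,i}|c_i|\big(U_{s_i}\ind_{A_j}(\by_t^j)\big)^2$. Insert the last display, take expectations, and apply~\eqref{eq:change}.
\end{IEEEproof}

Fix $\delta>0$ and a window length
\begin{equation}\label{eq:adm}
n\in\mathcal W\quad\text{with}\quad n\le\max\{1,\kappa^2\}.
\end{equation}
For $t>3n$, let $\omega_t:=\max_{i\in[3n],\,j\in[M]}\|\bmu_t^j-\bmu_{t-i}^j\|$. Call round $t$ \emph{good} if $\delta_t\ge\delta$ and $\omega_t\le\delta/18$, and \emph{bad} otherwise. Put
\[
\alpha:=\frac{\min\{\delta,\rho\}^2}{\rho b}.
\]
If $\delta\le\rho$, then $1/\alpha=8b^2\kappa^2/\sqrt n$. If $\delta>\rho$, then~\eqref{eq:adm} forces $n=1$, and $\alpha=8$.

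\begin{lemma}[Arbitration]\label{lem:gain}
For $t>3n$, let $\Gamma_t(f,f'):=\frac12\big(\PP_t(f)+\PP_t(f')\big)-\E\,\PP_t(g^n_{t,f,f'})$. Then
\[
\Gamma_t(f,f')+\frac3T\ge
\begin{cases}
\alpha B_t(f,f')/352,&\text{if $t$ is good},\\
-\alpha\,(1+8\omega_t^2/\delta^2),&\text{if $t$ is bad}.
\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
We drop the index $t$. In Steps 1--3, we assume that the round is good or that $\omega\le b$. By the definition of the decoder,
\begin{equation}\label{eq:gainid}
\Gamma=\frac1{2M}\sum_j\sum_{k\ne j}\E\big[(\bar\psi_{jk}\ind_{A_{jk}})(\bmu^j+Z)\big].
\end{equation}
Let $R$ be the largest of $\|Z\|$, $\sqrt n\|\mm^l-\E\mm^l\|$ and $\sqrt n\|\tilde\mm^l-\E\tilde\mm^l\|$ over $l\in[M]$. Each of these $2M+1$ variables has the law of $\|Z\|$. By Cauchy--Schwarz and~\eqref{eq:tail},
\begin{equation}\label{eq:R}
\E[R\,\ind\{R>b\}]\le(2M+1)\frac{\sqrt d}{MT}\le\frac{3b}T.
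\end{equation}
For a pair $j\ne k$, write $\bu=\bu_{jk}$ and $\bth=\bth_{jk}$, and put
\[
\hat\bD:=\mm^j-\mm^k,\qquad\bar\bD:=\E\hat\bD,\qquad\Delta:=\|\bar\bD\|,\qquad\bw:=\bmu^j-\E\bth .
\]
The definitions of $\omega$ and $R$ give
\[
\|\bar\bD-(\bmu^j-\bmu^k)\|\le2\omega,\quad\|\bw-\bar\bD/2\|\le2\omega,\quad\|\hat\bD-\bar\bD\|\le\frac{\rho R}{4b}\le2R,\quad\|\bth-\E\bth\|\le R.
\]
In a good round, $\Delta\ge8\delta/9\ge16\omega$. So under our assumption, $\|\bw\|\le\Delta+2b$. Since $\|\bu\|\le1$ and $\|\bu\|\,\|\hat\bD\|\le\rho\le8b$, we obtain
\begin{equation}\label{eq:uw}
|\langle\bu,\bw\rangle|\le10b+2R .
\end{equation}

\emph{Step 1: removing the clipping.}
We have $\bmu^j+Z-\bth=\bw+Z-(\bth-\E\bth)$ and $\|\nabla\chi\|\le b$. With~\eqref{eq:uw}, this gives $|\psi_{jk}(\bmu^j+Z)|\le(11b+4R)/(16b)$. Clipping therefore changes this value by at most $(R/b)\ind\{R>b\}$. For fixed $j$, the sets $A_{jk}$ are disjoint. By~\eqref{eq:R}, replacing $\bar\psi$ by $\psi$ changes~\eqref{eq:gainid} by at most $3/(2T)$.

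\emph{Step 2: Stein's identity.}
The function $\chi$ is Lipschitz and vanishes on the boundary of $A_{jk}$, which is a null set. Hence $h:=\chi\ind_{A_{jk}}$ is Lipschitz, with $\nabla h=\ind_{A_{jk}}\nabla\chi$ almost everywhere. The variables $\bu$, $\bth$ and $Z$ are independent, so
\begin{equation}\label{eq:stein}
\begin{aligned}
16b\,\E\big[(\psi_{jk}\ind_{A_{jk}})(\bmu^j+Z)\big]
&=\big\langle\E\bu,\ \E\big[h(\bmu^j+Z)(\bw+Z)-\nabla h(\bmu^j+Z)\big]\big\rangle\\
&=\E\langle\bu,\bw\rangle\cdot\E h(\bmu^j+Z).
\end{aligned}
\end{equation}

\emph{Step 3: alignment.}
Let $\lambda:=\min\{\delta,\rho\}^2/(11\rho)$ in a good round, and $\lambda:=-6\omega^2/\rho$ in a bad round. We show that
\begin{equation}\label{eq:align}
\E\langle\bu,\bw\rangle\ge\lambda-39b/T .
\end{equation}

Suppose first that $\Delta\le3\rho/4$. On $\{R\le b\}$, we have $\bu=\hat\bD/\rho$. On $\{R>b\}$, we have $\|\bu-\hat\bD/\rho\|\le\|\hat\bD\|/\rho\le R/b$. Also $\|\bw\|\le8b$. By~\eqref{eq:R},
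\[
\E\langle\bu,\bw\rangle\ge\frac{\langle\bar\bD,\bw\rangle}\rho-\frac{24b}T\ge\frac{\Delta(\Delta-4\omega)}{2\rho}-\frac{24b}T .
\]
The first term on the right is always at least $-2\omega^2/\rho$. In a good round, it is at least $3\Delta^2/(8\rho)\ge8\delta^2/(27\rho)$. This proves~\eqref{eq:align} in the first case.

Suppose next that $\Delta>3\rho/4$. On $\{R\le b\}$, we have $\|\hat\bD-\bar\bD\|\le\Delta/3$, so
\[
\langle\hat\bD,\bw\rangle\ge\tfrac13\Delta^2-\tfrac43\Delta\cdot2\omega=\tfrac13\Delta(\Delta-8\omega).
\]
This is always at least $-16\omega^2/3$, and at least $\Delta^2/6$ in a good round. On the same event, $\bu$ equals $\hat\bD$ times a scalar in $[9\rho/(16\Delta^2),1/\rho]$. Hence $\langle\bu,\bw\rangle\ge-16\omega^2/(3\rho)$ always, and $\langle\bu,\bw\rangle\ge3\rho/32$ in a good round. In both cases, $\langle\bu,\bw\rangle\ge\lambda$ on $\{R\le b\}$. On $\{R>b\}$, \eqref{eq:uw} and $\lambda\le b$ give $\langle\bu,\bw\rangle\ge\lambda-13R$. Now~\eqref{eq:align} follows from~\eqref{eq:R}.

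\emph{Step 4: conclusion.}
Step 1, \eqref{eq:stein}, \eqref{eq:align} and $B\le1$ yield
\[
\Gamma\ge\frac{\lambda B}{32b}-\frac3T .
\]
For a good round, this is the claim. For a bad round with $\omega\le b$, it implies $\Gamma\ge-8\omega^2/(\rho b)-3/T$. The same inequality holds when $\omega>b$, because $\Gamma\ge-1$ and $\rho\le8b$. If $\delta\le\rho$, then $1/(\rho b)=\alpha/\delta^2$, and the claim follows. If $\delta>\rho$, then $\Gamma\ge-1\ge-\alpha$.
\end{IEEEproof}

We now combine the lemmas. From here on, expectations include the gains. Let $f^*$ minimize $\sum_t\PP_t(f)$ over $\mathcal F$; it depends only on the gains. Given the gains, the decoders $f^*$, $p_t$, $g_t^n$ and $q_t$ are independent of the pilots of round $t$. By~\eqref{eq:bias}, $\E\hat\ell_t$ and $\E\PP_t$ differ by at most $1/T$ on each of them. Put
\[
\hat L:=\sum_t\E\PP_t(p_t),\qquad v_t:=\operatorname{Var}_{f\sim p_t}\hat\ell_t(f),\qquad\Gamma^n:=\sum_t\E\big[\PP_t(p_t)-\PP_t(g_t^n)\big].
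\]
Apply Lemma~\ref{lem:ada} to the three copies and Lemma~\ref{lem:ms} to the windows. With Jensen's inequality and Lemma~\ref{lem:net}, we get
\begin{align}
\hat L-L_T^*&\le\OO\Big(\sqrt{\Lambda\,\E\textstyle\sum_tv_t}+\Lambda\Big),\label{eq:base}\\
\sum_t\E\PP_t(q_t)-\hat L&\le-\Gamma^n+\OO\Big(\sqrt{\Lambda\,\E\textstyle\sum_t(\xi_t^n)^2}+\Lambda\Big),\qquad n\in\{0\}\cup\mathcal W.\label{eq:master}
\end{align}

\emph{Proof of~\eqref{eq:small}.}
By Cauchy--Schwarz, $\hat\ell_t(f)^2\le\frac2M\sum_{j,i}|c_i|\,U_{s_i}\ind\{f\ne j\}(\by_t^j)$. So~\eqref{eq:change} gives $\E\sum_tv_t\le8\hat L+4$. Solving~\eqref{eq:base} for $\hat L$ yields $\hat L-L_T^*\le\OO(\sqrt{\Lambda L_T^*}+\Lambda)$. Add~\eqref{eq:master} with $n=0$, for which $\Gamma^0=0$ and $\xi_t^0=0$.

\emph{Proof of~\eqref{eq:main}.}
Let $n$ satisfy~\eqref{eq:adm}, and put $\bar B:=\sum_t\E\,\E_{f,f'\sim p_t}B_t(f,f')$. By~\eqref{eq:env}, both $v_t$ and $(\xi_t^n)^2$ are at most $\E_{f,f'\sim p_t}\Xi_t(f,f')^2$. By Lemma~\ref{lem:var}, each has expected sum at most $8\beta(2\bar B+1)$. Add~\eqref{eq:base} and~\eqref{eq:master}, using the index $n$ if $\Gamma^n\ge0$ and the index $0$ otherwise. This gives
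\begin{equation}\label{eq:cancel}
\Reg_T\le\OO\Big(\sqrt{\Lambda\beta(\bar B+1)}+\Lambda\Big)-[\Gamma^n]_+ .
\end{equation}

Given the gains, $p_t$ is independent of the window averages. Hence $\Gamma^n=\sum_{t>3n}\E\,\E_{f,f'\sim p_t}\Gamma_t(f,f')$. For $t>3n$, Lemma~\ref{lem:gain} and $B_t\le1$ give
\[
B_t\le\frac{352}\alpha\Big(\Gamma_t+\frac3T\Big)+\OO\Big(\ind\{\delta_t<\delta\}+\frac{\omega_t^2}{\delta^2}\ind\{\omega_t>\delta/18\}\Big).
\]
The first $3n$ rounds contribute at most $3n$ to $\bar B$. Therefore
\[
\bar B\le\OO\Big(\frac{[\Gamma^n]_++1}\alpha+n+F_T(\delta)+\Omega_n\Big),\qquad
\Omega_n:=\sum_{t>3n}\E\Big[\frac{\omega_t^2}{\delta^2}\ind\{\omega_t>\delta/18\}\Big].
\]
Substitute this into~\eqref{eq:cancel}, and use $\sqrt{ax}-x\le a/4$ with $x=[\Gamma^n]_++1$. The terms containing $\Gamma^n$ cancel, and we are left with
\begin{equation}\label{eq:window}
\Reg_T\le\OO\Big(\Lambda\beta b^2\Big(1+\frac{\kappa^2}{\sqrt n}\Big)+\sqrt{\Lambda\beta\big(n+F_T(\delta)+\Omega_n\big)}\Big).
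\end{equation}
By Cauchy--Schwarz, $\omega_t^2\le3n\sum_{\tau=t-3n+1}^t\max_j\|\bmu_\tau^j-\bmu_{\tau-1}^j\|^2$. Hence $\Omega_n\le9n^2\nu$.

It remains to choose $n$. If $\kappa>\sqrt T$, then~\eqref{eq:main} follows from~\eqref{eq:small}. Otherwise, let $n$ be the largest power of two not exceeding
\[
\max\big\{1,\min\{\kappa^2,\kappa^{4/3}\nu^{-1/3}\}\big\},
\]
where $0^{-1/3}=\infty$. This $n$ satisfies~\eqref{eq:adm}, and
\[
\frac{\kappa^2}{\sqrt n}\le\sqrt2\big(\kappa+\kappa^{4/3}\nu^{1/6}\big),\qquad n\sqrt\nu\le\sqrt\nu+\kappa^{4/3}\nu^{1/6},\qquad\sqrt n\le1+\kappa .
\]
Inserting these bounds in~\eqref{eq:window} proves~\eqref{eq:main}, and with it Theorem~\ref{thm:upper}.

\subsection{Proof of Corollary~\ref{cor}}
Use~\eqref{eq:window} with $n=1$. For the first claim, $\Omega_1\le9V_T/\delta^2$. Writing
\[
\bH_t-\bH_{t-1}=(\bH_t-\mathbf U_t)+(\mathbf U_t-\mathbf U_{t-1})-(\bH_{t-1}-\mathbf U_{t-1})
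\]
gives $V_T\le\gamma_X^2\big(6(\sigma^\bH_{1:T})^2+3(\Sigma^\bH_{1:T})^2\big)$. For the second claim, $\omega_t\le3\delta/54=\delta/18$, so $\Omega_1=F_T(\delta)=0$.

\subsection{Proof of Theorem~\ref{thm:lower}}
We take $\sigma=1$ and $\bH_t=\bh_t\be_1^\top$. Then $\kappa=1/\delta$, the noiseless outputs are $\pm\bh_t$, and $\delta_t=2\|\bh_t\|$. We have $\PP_t(q)=\frac12-\Adv(q,\bh_t)$, where the advantage over guessing is
\[
\Adv(q,\bh):=\frac12\int q(1|\by)\big(\phi(\by-\bh)-\phi(\by+\bh)\big)\,d\by .
\]
As a function of $\bh$, the advantage is odd and $(2\pi)^{-1/2}$-Lipschitz, and $|\Adv(q,\bh)|\le\Phi(\|\bh\|)-\frac12$.

Each construction below hides a uniform sign $\varsigma$. The comparator is $\bG=\varsigma\mathbf I$, whose advantage is $\Phi(\varsigma\langle\bh,\be_1\rangle)-\frac12$. When $\bh_t$ is a positive multiple of $\varsigma\be_1$, this comparator is optimal, and the round contributes nonnegative regret. It suffices to obtain each term of the bound, capped at $\sqrt T$, from a separate construction.

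\subsubsection{Biased signs}
Fix $a>0$, $\eta\in(0,1]$ and $N\in[T]$. Put $\bar a=\min\{a,1\}$, and assume $\eta\bar a\sqrt{N-1}\le1/4$. For $t\le N$, let $\bh_t=\zeta_ta\be_1$, where the signs $\zeta_t$ are I.I.D. given $\varsigma$ and have mean $\varsigma\eta$. For $t>N$, let $\bh_t=\varsigma\max\{a,\delta/2\}\be_1$.

Let $Q_\pm$ be the densities of one round's pilots given $\zeta_t=\pm1$, and let $P_\pm$ be their densities given $\varsigma=\pm1$. Then
\[
\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\eta^2\int\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le2\eta^2\int\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2=4\eta^2\big(1-e^{-a^2}\big)\le4\eta^2\bar a^2 .
\]
The squared Hellinger distance on the left is subadditive over rounds and dominates $\mathrm{TV}^2$. So, for $t\le N$, the laws of the past pilots under $\varsigma=\pm1$ have $\mathrm{TV}\le1/2$. The learner's expected advantage is therefore
\[
\eta\,\E[\varsigma\Adv(q_t,a\be_1)]\le\tfrac\eta2\big(\Phi(a)-\tfrac12\big),
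\]
which is half that of the comparator. Since $\Phi(a)-\frac12\ge\bar a/3$,
\begin{equation}\label{eq:signs}
\Reg_T\ge N\eta\bar a/6 .
\end{equation}
We apply~\eqref{eq:signs} three times.
\begin{itemize}
\item Take $a=\max\{\delta/2,T^{-1/2}\}$, $\eta=1$ and $N=1+\lfloor1/(16\bar a^2)\rfloor\le T$. The gain is constant, and the regret is at least $1/(96\bar a)$. This gives the term $\min\{\sqrt T,1+\kappa\}$.
\item Take $a=\delta/2$ and $N=\min\{T,\lfloor\nu\rfloor\}$. If $4\bar a\sqrt N<1$, then $\min\{\sqrt T,\sqrt\nu\}=\OO(1+\kappa)$, and the first choice suffices. Otherwise take $\eta=1/(4\bar a\sqrt N)$. The variation is at most $N\delta^2\le\nu\delta^2$, and the regret is at least $\sqrt N/24$. This gives the term $\min\{\sqrt T,\sqrt\nu\}$.
\item If $F\ge1$ fades are permitted and $\nu\ge1$, take $N=\min\{T,F\}$, $a=1/(4\sqrt N)$ and $\eta=1$. The variation is at most $\delta^2/4$, and the regret is at least $\sqrt N/24$. This gives the term $\min\{\sqrt T,\sqrt F\}$.
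\end{itemize}

\subsubsection{A randomly rotating gain}
It remains to obtain $\min\{\sqrt T,\kappa^{4/3}\nu^{1/6}\}$. Put
\[
N=\big\lfloor10^{-4}\min\{T,\kappa^{8/3}\nu^{1/3}\}\big\rfloor .
\]
If $\sqrt N<1+\kappa+\sqrt\nu$, the preceding constructions suffice. Assume the contrary, and set
\[
n=\big\lceil9\sqrt{N/\nu}\,\big\rceil\le10\sqrt{N/\nu},\qquad\epsilon=\frac1{4\sqrt N}\le\frac\delta4 .
\]
Then
\begin{equation}\label{eq:nN}
nN\le10N^{3/2}/\sqrt\nu\le10^{-5}\kappa^4,\qquad\text{and hence}\qquad n\le10^{-5}\kappa^2\le N .
\end{equation}
Since $n\ge1$, we also have $\delta\le1/300$.

Let $\bz_0,\bz_n,\bz_{2n},\dots$ be independent of each other and of $\varsigma$, and uniform on the circle of radius $\delta$ in the span of $\be_1,\be_2$. Between consecutive multiples of $n$, let $\bz_t$ move counterclockwise at constant speed through an angle less than $2\pi$. Follow this path up to time $N$. Then rotate to $\varsigma\delta\be_1$ in $n$ equal steps and stay there, stopping at time $T$ in any case. Set
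\[
\bh_t=\bz_t+\varsigma\epsilon\be_1 .
\]
We have $3\delta/4\le\|\bh_t\|\le5\delta/4$. The variation is at most $(N+n)(2\pi\delta/n)^2\le8\pi^2\nu\delta^2/81\le\nu\delta^2$. So the sequence meets all the constraints.

Fix $t\le N$. By rotation invariance, $\bz_t$ is uniform on the circle. The comparator's expected advantage is thus
\[
\E\big[\Phi(\langle\bz_t,\be_1\rangle+\epsilon)-\Phi(\langle\bz_t,\be_1\rangle)\big]\ge\epsilon\,\phi(2\delta)\ge0.39\epsilon .
\]

To bound the learner's advantage, let $in\le t<(i+1)n$. Replace the pilots of the rounds $\tau$ with $(i-1)n<\tau<t$ by pure noise, and let $q_t'$ be the learner's output on this modified history. Fewer than $2n$ rounds are affected. Given the gains, the two histories have $\mathrm{KL}\le2n(5\delta/4)^2$, so $\mathrm{TV}\le\frac54\delta\sqrt n$ by Pinsker's inequality. Since $|\Adv(\cdot,\bh_t)|\le\delta/2$,
\[
\E\Adv(q_t,\bh_t)\le\E\Adv(q_t',\bh_t)+2\delta^2\sqrt n .
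\]
The point $\bz_t$ depends only on the draws for times $in$ and $(i+1)n$, so it is independent of $(\varsigma,q_t')$. Define $\bar A(q):=\E\Adv(q,\bz_t+\epsilon\be_1)$. Oddness and the symmetry of $\bz_t$ give $\E\Adv(q_t',\bh_t)=\E[\varsigma\bar A(q_t')]$. They also give $\E\Adv(q,\bz_t)=0$, so $|\bar A|\le\epsilon/\sqrt{2\pi}$.

By the convexity of KL, the modified histories under $\varsigma=\pm1$ have $\mathrm{KL}\le4N\epsilon^2=1/4$. Hence their TV is at most $1/\sqrt8$, and $\E[\varsigma\bar A(q_t')]\le0.15\epsilon$. Round $t$ therefore contributes regret at least $0.2\epsilon-2\delta^2\sqrt n$.

Each of the at most $n$ rounds of the final rotation contributes at least $-\delta$, and later rounds contribute at least $0$. By~\eqref{eq:nN} and $\kappa\le\sqrt N$,
\[
\Reg_T\ge0.05\sqrt N-2\delta^2\sqrt{nN}\sqrt N-n\delta\ge(0.05-0.007-10^{-5})\sqrt N\ge0.04\sqrt N .
\]
This proves Theorem~\ref{thm:lower}.

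\subsection{Proof of Theorem~\ref{thm:proper}}
Let $\varsigma$ be a uniform sign, let $\epsilon=1/(20\sqrt T)$, and for all $t$ let
\[
\bH_t=\begin{pmatrix}2&1\\ \varsigma\epsilon&\varsigma\epsilon\end{pmatrix}.
\]
Then $\delta_t=1$ and $\|\bH_t\|_F\le3$. A linear decoder outputs $1$ exactly when $\langle\bv,\by\rangle\ge0$, where $\bv=\bG^\top(\be_1-\be_2)$. We may assume that $\bv=(v_1,v_2)$ is a unit vector or zero. In both cases,
\[
1-2\PP_t(\bG)=\Phi(2v_1+\varsigma\epsilon v_2)-\Phi(v_1+\varsigma\epsilon v_2).
\]
Put $J_0(x)=\Phi(2x)-\Phi(x)$ and $J_1(x)=\phi(x)-\phi(2x)$. Since $|\phi'|\le1/4$, Taylor's theorem gives
\[
\big|1-2\PP_t(\bG)-J_0(v_1)+\varsigma\epsilon v_2J_1(v_1)\big|\le\epsilon^2/4 .
\]
The function $J_0$ attains its maximum $J^*$ at $x^*=\sqrt{(2/3)\ln2}<1$, where $J_1(x^*)=\phi(x^*)/2$. Moreover, $\sqrt{1-(x^*)^2}\,\phi(x^*)/2>0.11$. The comparator with $\bv=\big(x^*,-\varsigma\sqrt{1-(x^*)^2}\big)$ thus has
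\[
1-2\PP_t(\bG)\ge J^*+0.11\epsilon-\epsilon^2/4 .
\]

Under either noise model, the histories for $\varsigma=\pm1$ have $\mathrm{KL}\le4T\epsilon^2$, so $\mathrm{TV}\le\epsilon\sqrt{2T}<0.075$. Since $|J_1|\le0.4$, a proper learner has
\[
\E[1-2\PP_t(q_t)]\le J^*+0.03\epsilon+\epsilon^2/4 .
\]
As $\epsilon\le1/20$, the regret per round is at least $\frac12(0.08\epsilon-\epsilon^2/2)\ge0.02\epsilon$. Summing over the rounds gives $\Reg_T\ge\sqrt T/1000$.

\end{document}
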